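\documentclass[conference,onecolumn,11pt]{IEEEtran}

\usepackage[margin=2cm,bottom=2.5cm,footskip=1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Out}{\mathcal{R}}
\newcommand{\Hist}{\overline{\mathcal{R}}}
\newcommand{\hs}{\overline{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Composition Theorems\\ for General Granularity Notions}
\author{Claude}
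\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Guerra-Balboa, Miranda-Pascual, Parra-Arnau, and Strufe showed that differential privacy (DP) composes adaptively over any data domains and granularity notions. They gave separate arguments for pure, approximate, zero-concentrated, and Gaussian DP. We derive all four statements, with the same bounds and for arbitrary measurable output spaces, from one inequality that composes by substitution into itself.

The main theorem, including its approximate form, then rests on a single integration over level sets, without signed measures or Radon--Nikodym derivatives. The Gaussian version reduces to comparing one planar set with a half-plane, without tensor products, history-dependent optimal tests, or privacy loss variables. For pure DP taken alone, our proof amounts to the folklore one and does not shorten it.
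\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP)~\cite{DMNS} limits how much the output of a mechanism can change when its input changes slightly. Private algorithms are usually assembled from smaller ones, so their analysis depends on \textit{composition theorems}. The classical ones treat mechanisms that all read the whole database~\cite{DR} or that read disjoint parts of it~\cite{McSherry}.

Guerra-Balboa et al.~\cite{GMPS} unified these settings in the language of $d$-privacy~\cite{CABP}. In their \textit{adaptive composition (AC) theorem}, the $i$th mechanism sees the earlier outputs and an arbitrary function $f_i(D)$ of the database, and is private for its own metric $d_i$. The composition is then private for the metric $\sum_i d_i(f_i(D),f_i(D'))$. The strongest form of this theorem also allows additive errors $\delta_i$, and there are counterparts for zero-concentrated and Gaussian DP.

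The four statements look alike, but their proofs do not. The proofs in~\cite{GMPS} use signed measures, a factorization of joint densities, and the tensor calculus of trade-off functions imported from~\cite{DRS}. We replace them with one argument. In each notion, two distributions $P$ and $Q$ are indistinguishable with budget $c$ exactly when
\begin{equation}\label{eq:intro}
    P[\psi_r(v)]\leq\psi_{c+r}(Q[v])
    \qquad\text{for every budget $r$ and every measurable $v$ with values in $[0,1]$.}
\end{equation}
Brackets denote expectation, and the functions $\psi_c$ are listed in Table~\ref{tab:families}. Using~\eqref{eq:intro} once per mechanism, from the last to the first, adds up the budgets. What remains is to verify~\eqref{eq:intro} for a single pair of distributions, where adaptivity plays no role.

\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.3}
    \begin{tabular}{|l|c|c|l|}
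        \hline
        Notion & Budget $c$ & $\psi_c(t)$ & Reason for~\eqref{eq:intro}\\
        \hline\hline
        Pure and approximate & $(\varepsilon,\delta)$ & $\min\{1,\e^{\varepsilon}t\}+\delta$ & Level sets (Lemma~\ref{le:approx})\\
        Zero-concentrated, at order $\alpha$ & $\alpha\rho$ & $(\e^{c}t)^{1-1/\alpha}$ & H\"older's inequality (Lemma~\ref{le:renyi})\\
        Gaussian & $\mu^2$ & $\Phi(\Phi^{-1}(t)+\sqrt{c})$ & Level sets and a half-plane (Lemma~\ref{le:gauss})\\
        \hline
    \end{tabular}
    \caption{\small Overview of the proof.}
    \label{tab:families}
\end{table}

This paper contributes the following:
\begin{itemize}
    \item We prove the AC theorem in its strongest, approximate form (Theorem~\ref{th:AC}) using only Tonelli's theorem and the elementary properties of integrals. The whole calculation consists of displays~\eqref{eq:step} and~\eqref{eq:levels}.
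    \item We obtain the zero-concentrated and Gaussian theorems (\ref{th:zC} and~\ref{th:G}) from the same argument. The Gaussian case is where most is saved.
    \item We show that the argument also allows budgets that depend on earlier outputs (Proposition~\ref{pr:filter}).
\end{itemize}
We assume no composition theorem and no lemma of~\cite{GMPS}. The bounds are known, and our contribution is their proof.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:transfer} introduces inequality~\eqref{eq:intro}. Section~\ref{sec:AC} treats the main theorem, Section~\ref{sec:extending} its extensions, and Section~\ref{sec:conclusions} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph*{Related Work}
Dwork and Lei~\cite{DL} proved adaptive composition for approximate DP, and the truncation $\min\{1,\cdot\}$ comes from that argument (see~\cite[Thm.~B.1]{DR}). The simplest complete version we know for general output spaces is by Sato and Minamide~\cite[Sec.~4]{SM} and uses the Radon--Nikodym theorem. Integrating the DP inequality over level sets is a standard device, used for instance in~\cite{Lecuyer}.

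For the R\'enyi divergence, the usual proof factors the joint density~\cite{BS,Mironov}. On arbitrary measurable spaces, composition has been established by approximation with discrete spaces~\cite{SBGHK,Sato}. Our Lemma~\ref{le:renyi} is Lyu's dual characterization~\cite[Lem.~4]{Lyu}, which he used to prove concurrent composition. We claim no novelty for it and reprove it for completeness.

Gaussian composition is due to Dong, Roth, and Su~\cite{DRS}. Other proofs use dominating pairs~\cite{ZDW}, a supermartingale built from the privacy loss~\cite{KTH}, or simulation~\cite{ST}. Like~\cite{DRS}, we rely on the Neyman--Pearson argument, and our planar set is a Gaussian rearrangement in the spirit of Ehrhard~\cite{Ehrhard}.

Finally, induction on the remaining budget appears in~\cite{Lyu,KTH,Regehr}. Quantifying over all continuations, so that a relation composes automatically, is the principle behind the codensity liftings used in program logics~\cite{SK}. We have not found the Gaussian case of~\eqref{eq:intro}, or this common treatment of the four notions, in earlier work.

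\section{Preliminaries}\label{sec:prelim}

Output spaces are arbitrary measurable spaces, and products carry the product $\sigma$-algebra. We write $[k]=\{1,\dots,k\}$ and $P[g]=\int g\dd P$. A \textit{test} is a measurable function with values in $[0,1]$. The standard normal distribution function is $\Phi$, with $\Phi(-\infty)=0$ and $\Phi(\infty)=1$.

\subsection{Privacy Notions over Metrics}

A \textit{privacy space} $(\D,d)$ is a class of databases with an extended pseudometric $d\colon\D^2\to[0,\infty]$, called a \textit{metric} for short. A granularity notion (i.e., a neighborhood relation) gives such a metric through the length of the shortest chain of neighbors.

For $\alpha>1$, the \textit{R\'enyi divergence} is $D_\alpha(P\|Q)=\frac{1}{\alpha-1}\ln Q[L^\alpha]$ if $P$ has a density $L$ with respect to $Q$, and $\infty$ otherwise. The \textit{trade-off function} of $Q$ and $P$ and the \textit{Gaussian trade-off function}~\cite{DRS} are, for $t\in[0,1]$,
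\[
    T(Q,P)(t)=\inf\{1-P[v]\mid \text{$v$ is a test with $Q[v]\leq t$}\},
    \qquad
    G_\mu(t)=\Phi(\Phi^{-1}(1-t)-\mu).
\]

\begin{definition}[Metric privacy notions~\cite{CABP,GMPS}]\label{def:notions}
    Let $\M$ be a randomized mechanism on a privacy space $(\D,d)$, and let $\delta\colon\D^2\to[0,\infty]$. Write $P$ and $Q$ for the laws of $\M(D)$ and $\M(D')$. With each condition required for all $D,D'\in\D$, the mechanism is
    \begin{itemize}
        \item \textit{$(d,\delta)$-private} if $P(S)\leq\e^{d(D,D')}Q(S)+\delta(D,D')$ for all measurable $S$, and \textit{$d$-private} if this holds with $\delta=0$;
        \item \textit{$d^2$-zCprivate} if $D_\alpha(P\|Q)\leq\alpha\,d(D,D')^2$ for all $\alpha>1$;
        \item \textit{$d$-Gprivate} if $T(Q,P)\geq G_{d(D,D')}$.
    \end{itemize}
\end{definition}

As in~\cite{GMPS}, an infinite parameter imposes no condition on the pair. Since $d$ is symmetric, writing $T(P,Q)$ in the last item defines the same notion.

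\subsection{Composed Mechanisms}

Let $\Out_1,\dots,\Out_k$ be output spaces. The set of \textit{histories} before step $i$ is $\Hist_i=\Out_1\times\dots\times\Out_{i-1}$, a single point when $i=1$. A \textit{kernel} $P_i$ assigns to each $\hs\in\Hist_i$ a distribution $P_i^{\hs}$ on $\Out_i$, such that $\hs\mapsto P_i^{\hs}(S)$ is measurable for every measurable $S$. It acts on measurable functions $g\geq0$ on $\Hist_{i+1}$ by averaging out the last coordinate:
\[
    (P_ig)(\hs)\coloneqq P_i^{\hs}[g(\hs,\cdot)].
\]
This operation preserves measurability and order, and sends tests to tests~\cite{Kallenberg}. The \textit{joint law} $P$ of the kernels $P_1,\dots,P_k$ is defined by $P[g]=P_1P_2\cdots P_k\,g$.

\begin{definition}[Adaptive composition~\cite{GMPS}]\label{def:composition}
    Let $\D$ be a database class. For $i\in[k]$, take a privacy space $(\D_i,d_i)$, a deterministic map $f_i\colon\D\to\D_i$, and a mechanism $\M_i^*\colon\Hist_i\times\D_i\to\Out_i$, whose law is a kernel for each fixed database. On input $D\in\D$, the \textit{composed mechanism} $\M$ draws $s_i$ from $\M_i^*(s_1,\dots,s_{i-1},f_i(D))$ for $i=1,\dots,k$, and returns $(s_1,\dots,s_k)$.
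\end{definition}

We say that $\M_i^*$ satisfies a privacy notion if $\M_i^*(\hs,\cdot)$ does for every history $\hs$. \textit{Independent composition} is the case in which no $\M_i^*$ depends on the history.

\section{The Transfer Inequality}\label{sec:transfer}

The argument of this section is common to all the notions and involves no databases.

\begin{definition}[Transfer inequality]\label{def:transfer}
    Let the set of \textit{budgets} $C$ be $[0,\infty)$ or $[0,\infty)^2$, and fix measurable functions $\psi_c\colon[0,1]\to[0,\infty)$ for $c\in C$. For distributions $P$ and $Q$ on the same space, we write $P\preceq_c Q$ if
    \begin{equation}\label{eq:transfer}
        P[\psi_r(v)]\leq\psi_{c+r}(Q[v])\qquad\text{for all $r\in C$ and all tests $v$.}
    \end{equation}
\end{definition}

To interpret this, fix an event about the final output. Let $v(s)$ be its probability under $D'$ when the current output is $s$. If the later mechanisms have total budget $r$, then its probability under $D$ is at most $\psi_r(v(s))$. Inequality~\eqref{eq:transfer} says that this bound keeps its form after averaging over $s$, at an extra cost of $c$.

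\begin{lemma}[Chaining]\label{le:chain}
    Let $P$ and $Q$ be the joint laws of kernels $P_1,\dots,P_k$ and $Q_1,\dots,Q_k$. If $P_i^{\hs}\preceq_{c_i}Q_i^{\hs}$ for all $i\in[k]$ and $\hs\in\Hist_i$, then $P\preceq_{c_1+\dots+c_k}Q$.
\end{lemma}

For two mechanisms, the entire proof is
\[
    P_1P_2\,\psi_r(v)\;\leq\;P_1\,\psi_{c_2+r}(Q_2v)\;\leq\;\psi_{c_1+c_2+r}(Q_1Q_2v).
\]
Note that the intermediate test $Q_2v$ is automatically measurable. We never choose a density, an optimal test, or a simulator for each history, so we never have to show that such a choice can be made measurably.

\section{The Adaptive Composition Theorem}\label{sec:AC}

We first identify approximate DP as an instance of Definition~\ref{def:transfer}.

\begin{lemma}[Transfer for approximate DP]\label{le:approx}
    Let $\psi_{(\varepsilon,\delta)}(t)=\min\{1,\e^\varepsilon t\}+\delta$. Then $P\preceq_{(\varepsilon,\delta)}Q$ if and only if $P(S)\leq\e^\varepsilon Q(S)+\delta$ for all measurable $S$.
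\end{lemma}

Chaining now gives the main theorem in its strongest form~\cite[Sec.~VI-A]{GMPS}.

\begin{theorem}[AC theorem]\label{th:AC}
    In Definition~\ref{def:composition}, suppose that each $\M_i^*$ is $(d_i,\delta_i)$-private, where $\delta_i\colon\D_i^2\to[0,\infty]$. Set
    \[
        d_\D(D,D')\coloneqq\sum_{i=1}^k d_i(f_i(D),f_i(D')),
        \qquad
        \delta_\D(D,D')\coloneqq\sum_{i=1}^k\delta_i(f_i(D),f_i(D')).
    \]
    Then $d_\D$ is a metric and $\M$ is $(d_\D,\delta_\D)$-private. In particular, if each $\M_i^*$ is $d_i$-private, then $\M$ is $d_\D$-private.
\end{theorem}

The last sentence is~\cite[Thm.~V.2]{GMPS}, and its independent case is~\cite[Thm.~IV.1]{GMPS}.

The proof in~\cite{SM} takes densities of $P$ and $Q$ with respect to $P+Q$, finds the set where the density of $P-\e^\varepsilon Q$ is nonnegative, and restricts a signed integral to that set. The proof in~\cite{GMPS} works with the same signed measure.\footnote{The auxiliary lemma of~\cite{GMPS} uses $\int_S g\dd\nu\leq\nu(S)$ for a signed measure $\nu$ and a test $g$. This step fails when $g=0$ and $\nu(S)<0$. The lemma itself is correct, as Lemma~\ref{le:approx} shows with $r=0$ and $v=g\one_S$.} We avoid these constructions by applying the hypothesis directly to the level sets of the test.

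When all $\delta_i$ vanish, the truncation can be dropped, and the proof reads $P_1\cdots P_k\one_S\leq(\e^{\varepsilon_1}Q_1)\cdots(\e^{\varepsilon_k}Q_k)\one_S$ with $\varepsilon_i=d_i(f_i(D),f_i(D'))$. This is the folklore proof for pure DP, and we do not improve on it in that special case.

\begin{remark}[Common domain]
    Suppose that the $i$th mechanism is $d_i$-private on $\D$ itself and depends on $D$ only through $f_i(D)$. Its laws at $(D,D')$ are then its laws at any $(\tilde D,\tilde D')$ with the same images under $f_i$. Its budget can therefore be taken to be the infimum of $d_i(\tilde D,\tilde D')$ over those pairs. Lemmas~\ref{le:chain} and~\ref{le:approx} add these budgets without using a triangle inequality, which gives the common-domain theorem for $d$-privacy in~\cite[Sec.~V]{GMPS}.
\end{remark}

\section{Extending to Other Notions and Budgets}\label{sec:extending}

For the other two notions, only the functions $\psi_c$ change. Throughout this section, we set
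\[
    \tilde d_\D(D,D')\coloneqq\bigg(\sum_{i=1}^k d_i(f_i(D),f_i(D'))^2\bigg)^{1/2}.
\]
This is a metric by Minkowski's inequality.

\subsection{Extending to Zero-Concentrated DP}

\begin{lemma}[Transfer for the R\'enyi divergence, after~\cite{Lyu}]\label{le:renyi}
    Fix $\alpha>1$ and let $\psi_c(t)=(\e^ct)^{1-1/\alpha}$. Then $P\preceq_cQ$ if and only if $D_\alpha(P\|Q)\leq c$.
\end{lemma}

\begin{theorem}[Zero-concentrated AC theorem]\label{th:zC}
    In Definition~\ref{def:composition}, if each $\M_i^*$ is $d_i^2$-zCprivate, then $\M$ is $\tilde d_\D^{\,2}$-zCprivate.
\end{theorem}

This is the main result of~\cite[Sec.~VI-B]{GMPS}. The proof treats each order $\alpha$ separately, so it applies equally to R\'enyi DP~\cite{Mironov}.

\subsection{Extending to Gaussian DP}

\begin{lemma}[Transfer for Gaussian DP]\label{le:gauss}
    Let $\psi_c(t)=\Phi(\Phi^{-1}(t)+\sqrt c)$ and $\mu\in[0,\infty)$. Then $P\preceq_{\mu^2}Q$ if and only if $T(Q,P)\geq G_\mu$.
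\end{lemma}

The proof arranges the level sets of the test $v$ into one planar set of Gaussian measure $Q[v]$. Passing from $Q$ to $P$ moves this set horizontally by at most $\mu$, and applying $\psi_r$ moves it vertically by $\sqrt r$. The squares of the parameters then add by the Pythagorean theorem.

\begin{theorem}[Gaussian AC theorem]\label{th:G}
    In Definition~\ref{def:composition}, if each $\M_i^*$ is $d_i$-Gprivate, then $\M$ is $\tilde d_\D$-Gprivate.
\end{theorem}

This is the main result of~\cite[Sec.~VI-C]{GMPS}, where it is deduced from~\cite{DRS}. That route needs a comparison lemma with an optimal test for each history, the well-definedness and properties of the tensor product, and its value on Gaussian trade-off functions. The routes in~\cite{ZDW,KTH} need densities of the composed mechanism and the duality between trade-off functions and hockey-stick divergences. The route in~\cite{ST} needs Blackwell's theorem to pass from trade-off functions to simulators. Our proof keeps only the Neyman--Pearson comparison for two explicit Gaussians, which we carry out in full.

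\subsection{Extending to Adaptively Chosen Budgets}

Chaining fixes the history before it uses the budget $c_i$. The budget may therefore depend on the history.

\begin{proposition}[Chaining with adaptive budgets]\label{pr:filter}
    Take any family in Table~\ref{tab:families}, and let $P$ and $Q$ be joint laws as in Lemma~\ref{le:chain}. Let $c_i\colon\Hist_i\to C$ be measurable, with $P_i^{\hs}\preceq_{c_i(\hs)}Q_i^{\hs}$ for all $i$ and $\hs$. If $c\in C$ satisfies $\sum_{i=1}^k c_i(s_1,\dots,s_{i-1})\leq c$ coordinatewise for all $(s_1,\dots,s_k)$, then $P\preceq_cQ$.
\end{proposition}

With the three transfer lemmas, this recovers the basic privacy filter~\cite{RRUV}, the R\'enyi filter~\cite{FZ}, and the Gaussian filter~\cite{ST,KTH} for any finite number of rounds.

\section{Conclusions}\label{sec:conclusions}

The four adaptive composition theorems of~\cite{GMPS} follow from one substitution, once each privacy notion is written as a transfer inequality. Each of these reformulations concerns only two distributions and has a short direct proof. The domains, metrics, and maps $f_i$ serve only to determine the budgets for a given pair of databases.

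\paragraph*{Future work}
Existing formalizations on general measurable spaces develop densities or discrete approximations in order to prove composition~\cite{SM,Sato}. It would be useful to find out how much of that development Lemma~\ref{le:chain} can replace.

\begin{thebibliography}{99}

\bibitem{BS} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \textit{Proc. TCC}, 2016, pp. 635--658.

\bibitem{CABP} K. Chatzikokolakis, M. E. Andr\'es, N. E. Bordenabe, and C. Palamidessi, ``Broadening the scope of differential privacy using metrics,'' in \textit{Proc. PETS}, 2013, pp. 82--102.

\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \textit{J. Royal Stat. Soc. Ser. B}, vol. 84, no. 1, pp. 3--37, 2022. Long version: arXiv:1905.02383.

\bibitem{DL} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \textit{Proc. STOC}, 2009.

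\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \textit{Proc. TCC}, 2006.

\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \textit{Found. Trends Theor. Comput. Sci.}, vol. 9, no. 3--4, pp. 211--407, 2014.

\bibitem{Ehrhard} A. Ehrhard, ``Sym\'etrisation dans l'espace de Gauss,'' \textit{Math. Scand.}, vol. 53, pp. 281--301, 1983.

\bibitem{FZ} V. Feldman and T. Zrnic, ``Individual privacy accounting via a R\'enyi filter,'' in \textit{Proc. NeurIPS}, 2021.

\bibitem{GMPS} P. Guerra-Balboa, \`A. Miranda-Pascual, J. Parra-Arnau, and T. Strufe, ``Composition in differential privacy for general granularity notions,'' in \textit{Proc. IEEE CSF}, 2024. We cite the long version, arXiv:2308.14649.

\bibitem{Kallenberg} O. Kallenberg, \textit{Foundations of Modern Probability}, 2nd ed. Springer, 2002, ch. 1.

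\bibitem{KTH} A. Koskela, M. Tobaben, and A. Honkela, ``Individual privacy accounting with Gaussian differential privacy,'' arXiv:2209.15596, 2022.

\bibitem{Lecuyer} M. L\'ecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana, ``Certified robustness to adversarial examples with differential privacy,'' in \textit{Proc. IEEE S\&P}, 2019.

\bibitem{Lyu} X. Lyu, ``Composition theorems for interactive differential privacy,'' arXiv:2207.09397, 2022.

\bibitem{McSherry} F. McSherry, ``Privacy integrated queries,'' in \textit{Proc. ACM SIGMOD}, 2009.

\bibitem{Mironov} I. Mironov, ``R\'enyi differential privacy,'' in \textit{Proc. IEEE CSF}, 2017, pp. 263--275.

\bibitem{Regehr} M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. L\'ecuyer, ``Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity,'' arXiv:2602.15815, 2026.

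\bibitem{RRUV} R. Rogers, A. Roth, J. Ullman, and S. Vadhan, ``Privacy odometers and filters: Pay-as-you-go composition,'' in \textit{Proc. NeurIPS}, 2016.

\bibitem{Sato} T. Sato, ``Formalization of R\'enyi differential privacy in Isabelle/HOL (draft version),'' arXiv:2610.25636, 2026.

\bibitem{SBGHK} T. Sato, G. Barthe, M. Gaboardi, J. Hsu, and S. Katsumata, ``Approximate span liftings,'' arXiv:1710.09010, 2017.

\bibitem{SK} T. Sato and S. Katsumata, ``Divergences on monads for relational program logics,'' arXiv:2206.05716, 2022.

\bibitem{SM} T. Sato and Y. Minamide, ``Formalization of differential privacy in Isabelle/HOL,'' arXiv:2410.15386, 2024.

\bibitem{ST} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.

\bibitem{ZDW} Y. Zhu, J. Dong, and Y.-X. Wang, ``Optimal accounting of differential privacy via characteristic function,'' arXiv:2106.08567, 2021.

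\end{thebibliography}

\appendices

\section{List of Proofs}\label{sec:proofs}

\subsection*{Proofs of Section~\ref{sec:transfer}: The Transfer Inequality}

\begin{proof}[Proof of Lemma~\ref{le:chain} (Chaining)]
    Fix a test $v$ and a budget $r$. Starting from $v_k=v$ and $r_k=r$, define the tests $v_{i-1}=Q_iv_i$ and the budgets $r_{i-1}=c_i+r_i$. The hypothesis, applied at each history $\hs$ to the test $v_i(\hs,\cdot)$, gives
    \begin{equation}\label{eq:step}
        P_i\,\psi_{r_i}(v_i)\leq\psi_{r_{i-1}}(v_{i-1}).
    \end{equation}
    Kernels preserve order, so using this for $i=k,\dots,1$ yields $P_1\cdots P_k\,\psi_r(v)\leq\psi_{r_0}(v_0)$. This is the claim, since $v_0=Q[v]$ and $r_0=c_1+\dots+c_k+r$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:AC}: The Adaptive Composition Theorem}

\begin{proof}[Proof of Lemma~\ref{le:approx} (Transfer for approximate DP)]
    Taking $r=0$ and $v=\one_S$ in~\eqref{eq:transfer} gives the condition on sets. Conversely, assume that condition, and fix a test $v$ and a budget $r=(\varepsilon',\delta')$. Then
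    \begin{equation}\label{eq:levels}
        P[\min\{1,\e^{\varepsilon'}v\}]
        \overset{\textrm{(i)}}{=}\int_0^1P\{\e^{\varepsilon'}v>t\}\dd t
        \overset{\textrm{(ii)}}{\leq}\e^{\varepsilon}\!\int_0^1Q\{\e^{\varepsilon'}v>t\}\dd t+\delta
        \overset{\textrm{(i)}}{\leq}\e^{\varepsilon+\varepsilon'}Q[v]+\delta,
    \end{equation}
    where
    \begin{enumerate}[(i)]
        \item is Tonelli's theorem, with $\int_0^1\one_{\{w>t\}}\dd t=\min\{1,w\}\leq w$ for $w\geq0$,
        \item applies the hypothesis to each level set.
    \end{enumerate}
    The left-hand side is also at most $1$, so it is at most $\min\{1,\e^{\varepsilon+\varepsilon'}Q[v]\}+\delta$. Adding $\delta'$ gives~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:AC} (AC theorem)]
    Each $d_i(f_i(\cdot),f_i(\cdot))$ is a metric on $\D$, and so is their sum. Fix $D,D'\in\D$, and let $P_i^{\hs}$ and $Q_i^{\hs}$ be the laws of $\M_i^*(\hs,f_i(D))$ and $\M_i^*(\hs,f_i(D'))$. The joint laws $P$ and $Q$ are those of $\M(D)$ and $\M(D')$. Put
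    \[
        c_i=\big(d_i(f_i(D),f_i(D')),\ \delta_i(f_i(D),f_i(D'))\big).
    \]
    If some coordinate is infinite, there is nothing to prove for this pair. Otherwise, Lemma~\ref{le:approx} gives $P_i^{\hs}\preceq_{c_i}Q_i^{\hs}$, and Lemma~\ref{le:chain} gives $P\preceq_{c_1+\dots+c_k}Q$. By Lemma~\ref{le:approx} again, $P(S)\leq\e^{d_\D(D,D')}Q(S)+\delta_\D(D,D')$ for every measurable $S$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:extending}: Extending to Other Notions and Budgets}

\begin{proof}[Proof of Lemma~\ref{le:renyi} (Transfer for the R\'enyi divergence)]
    Put $\gamma=1-1/\alpha$. The factor $\e^{r\gamma}$ cancels in~\eqref{eq:transfer}, so $P\preceq_cQ$ means that
    \begin{equation}\label{eq:holder}
        P[v^\gamma]\leq(\e^cQ[v])^\gamma\qquad\text{for all tests $v$.}
    \end{equation}
    If $D_\alpha(P\|Q)\leq c$, then $L=\mathrm{d}P/\mathrm{d}Q$ exists, and H\"older's inequality gives
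    \[
        P[v^\gamma]=Q[Lv^\gamma]\leq Q[L^\alpha]^{1/\alpha}\,Q[v]^\gamma\leq(\e^cQ[v])^\gamma.
    \]

    Conversely, assume~\eqref{eq:holder}. Taking indicators shows that $P\ll Q$, so $L$ exists. Let $L_n=\min\{L,n\}$ for $n\geq1$. The test $v=(L_n/n)^\alpha$ gives
    \[
        Q[L_n^\alpha]\leq Q[L\,L_n^{\alpha-1}]=P[L_n^{\alpha-1}]\leq(\e^cQ[L_n^\alpha])^\gamma.
    \]
    Since $0<Q[L_n^\alpha]<\infty$, this rearranges to $Q[L_n^\alpha]\leq\e^{(\alpha-1)c}$. Monotone convergence yields $D_\alpha(P\|Q)\leq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zC} (Zero-concentrated AC theorem)]
    Fix $\alpha>1$ and $D,D'$ with $\tilde d_\D(D,D')<\infty$, and take the kernels from the proof of Theorem~\ref{th:AC}. Lemma~\ref{le:renyi} gives $P_i^{\hs}\preceq_{c_i}Q_i^{\hs}$ with $c_i=\alpha\,d_i(f_i(D),f_i(D'))^2$. By Lemmas~\ref{le:chain} and~\ref{le:renyi}, $D_\alpha(P\|Q)\leq\sum_ic_i=\alpha\,\tilde d_\D(D,D')^2$.
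\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gauss} (Transfer for Gaussian DP)]
    We have $G_\mu=1-\psi_{\mu^2}$, and $\psi_{\mu^2}$ is increasing. Hence $T(Q,P)\geq G_\mu$ says exactly that $P[v]\leq\psi_{\mu^2}(Q[v])$ for all tests $v$. This is the case $r=0$ of~\eqref{eq:transfer}. We assume it and deduce the case $r=b^2$, for $b>0$.

    Fix a test $v$. Let $Z=(X,Y)$ be a standard normal vector in $\R^2$, and define
    \[
        h=\Phi^{-1}(v),\qquad q(y)=Q\{h\geq y\},\qquad B=\{(x,y)\in\R^2\mid\Phi(x)\leq q(y)\},\qquad m=(\mu,b).
    \]
    The set $B$ is Borel because $q$ is monotone. By Tonelli's theorem, $\Pr\{Z\in B\}=\E[q(Y)]=Q[\Phi(h)]=Q[v]$. Moreover,
    \[
        P[\psi_r(v)]=P[\Phi(h+b)]
        \overset{\textrm{(i)}}{=}\E\big[P\{h\geq Y-b\}\big]
        \overset{\textrm{(ii)}}{\leq}\E\big[\Phi\big(\Phi^{-1}(q(Y-b))+\mu\big)\big]
        \overset{\textrm{(i)}}{=}\Pr\{Z-m\in B\},
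    \]
    where
    \begin{enumerate}[(i)]
        \item is Tonelli's theorem,
        \item applies the case $r=0$ to the indicator of each level set of $h$.
    \end{enumerate}

    It remains to show that $\Pr\{Z-m\in B\}\leq\Phi(\tau+\|m\|)$, where $\tau=\Phi^{-1}(Q[v])$. This is trivial if $Q[v]=1$. It also holds if $Q[v]=0$, since $B$ is then Lebesgue-null. Otherwise, consider the half-plane $H=\{z\mid\langle z,m\rangle\leq\tau\|m\|\}$, for which $\Pr\{Z\in H\}=\Phi(\tau)=\Pr\{Z\in B\}$.

    The law of $Z-m$ has density $\ell(z)=\e^{-\langle z,m\rangle-\|m\|^2/2}$ with respect to the law of $Z$, and $H=\{\ell\geq\lambda\}$ for a constant $\lambda$. Hence $(\one_B-\one_H)(\ell-\lambda)\leq0$ everywhere. When we take the expectation at $Z$, the terms in $\lambda$ cancel, leaving
    \[
        \Pr\{Z-m\in B\}\leq\Pr\{Z-m\in H\}=\Phi(\tau+\|m\|)=\psi_{\mu^2+r}(Q[v]).\qedhere
    \]
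\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:G} (Gaussian AC theorem)]
    Fix $D,D'$ with $\tilde d_\D(D,D')<\infty$, and take the kernels from the proof of Theorem~\ref{th:AC}. Lemma~\ref{le:gauss} gives $P_i^{\hs}\preceq_{c_i}Q_i^{\hs}$ with $c_i=d_i(f_i(D),f_i(D'))^2$. Since $\sum_ic_i=\tilde d_\D(D,D')^2$, Lemmas~\ref{le:chain} and~\ref{le:gauss} yield $T(Q,P)\geq G_{\tilde d_\D(D,D')}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:filter} (Chaining with adaptive budgets)]
    Fix $v$ and $r$, and define the tests $v_i$ as in the proof of Lemma~\ref{le:chain}. This time, put $r_i=r+c-\sum_{j\leq i}c_j(s_1,\dots,s_{j-1})$. Then $r_i\geq r$ and $r_{i-1}=c_i+r_i$. Both $r_i$ and $c_i$ are determined by the history before step $i$, so~\eqref{eq:step} still holds at every history. In all three families, $\psi_c(t)$ is jointly measurable in $(c,t)$ and nondecreasing in $c$. Therefore,
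    \[
        P[\psi_r(v)]\leq P_1\cdots P_k\,\psi_{r_k}(v_k)\leq\psi_{r_0}(v_0)=\psi_{c+r}(Q[v]).\qedhere
    \]
\end{proof}

\end{document}
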